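# The arithmetic cost of low rank corrections to sparse triangular factors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider updating the triangular factors of a sparse positive definite matrix of order $m$ after a correction of rank $q$. For every sparsity pattern we prove a lower bound on the length of any exact straight-line program that performs the update for generic data with that pattern. The bound is expressed through the exponents of rectangular matrix multiplication. It is attained up to a factor $m^{\varepsilon}$ and an additive term $q^{\omega}$, where $\omega$ is the exponent of square matrix multiplication. For dense factors and $q=m^\beta$, $0<\beta<1$, it follows that updating the factors is polynomially more expensive than setting up the Sherman–Morrison–Woodbury formula, unless both cost $m^{2+o(1)}$.

**Key Words.** Weighted linear least squares, Preconditioners, Sparse Cholesky modification, Lower bounds, Rectangular matrix multiplication.

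## 1 Introduction

Baryamureeba, Steihaug and Zhang [2] precondition a sequence of weighted least squares problems with a rank $q$ correction of an earlier Cholesky factorization. They either use the Sherman–Morrison–Woodbury formula or update the triangular factors, and in their implementation the update is the more expensive choice on six of seven test problems. We determine how far the update can be improved.

With each sparsity pattern we associate a number $\Phi$, which measures a largest collection of independent matrix products contained in the update. Let $\mathcal C$ be the least number of arithmetic operations that performs the update exactly, for generic data with this pattern and $q\le m$. We prove that for every $\varepsilon>0$

$$\frac{\Phi}{81(1+\log_2 m)^2}\;\le\;\mathcal C\;\le\;\gamma_\varepsilon\, m^{\varepsilon}\,(\Phi+q^{\omega}), \tag{1}$$

where $\gamma_\varepsilon$ depends only on $\varepsilon$. The term $q^\omega$ is the cost of factorizing one $q\times q$ matrix. Thus (1) is nearly tight for each individual pattern on which the update costs at least that much.

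Section 2 states the problem and reviews earlier work. The lower bound is proved in Section 3, and an algorithm attaining it is constructed in Section 4. In Section 5 we evaluate the bound for band and dense factors and compare the two approaches of [2].

We use the following notation. For a matrix $X$, $X_j$ is a column and $X_{j\bullet}$ a row. For index sets $J$ and $J'$, $X_{J\bullet}$ consists of the rows in $J$, and $X_{JJ'}$ is the submatrix with rows $J$ and columns $J'$. We put $\ell=1+\lfloor\log_2m\rfloor$. Constants in $O(\cdot)$ are absolute. We write $f=\tilde O(g)$ if $f\le\gamma_\varepsilon m^\varepsilon g$ for every $\varepsilon>0$.

## 2 The Problem

### 2.1 Updating the Factors

Let $AHA^T=LDL^T$, where $L\in\Re^{m\times m}$ is unit lower triangular and $H$ and $D$ are diagonal. The preconditioner $AKA^T$ of [2] is obtained by changing $q$ of the weights in $H$, and we assume $1\le q\le m$. Let $\bar A$ contain the corresponding columns of $A$, and let the diagonal matrix $\bar D$ contain the changes. The task is to compute a unit lower triangular $R$ and a diagonal $T$ with

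$$RTR^T=LDL^T+\bar A\bar D\bar A^T. \tag{2}$$

Let $S_j$ be the set of row indices in the pattern of column $j$ of $L$, let $c_j=|S_j|$, and denote the elements of $S_j$ by

$$j=j[1]<j[2]<\dots<j[c_j].$$

The parent of $j$ in the elimination forest is $j[2]$, and $j$ is a root if $c_j=1$. As in every symbolic Cholesky factorization [11], the elements of $S_s\setminus\{s\}$ are ancestors of $s$, and

$$\{i\in S_s:\ i\ge j\}\subseteq S_j\quad\text{for every ancestor } j \text{ of } s. \tag{3}$$

In particular, any two elements of $S_s$ define a position in the pattern of $L$. A *segment* is the set of nodes on an upward path in the forest. Its first node is its *bottom* and its last node its *top*.

A column of $\bar A$ *starts* at the first index $j$ in its pattern. We require this pattern to be nonempty and contained in $S_j$, as is automatic for a nonzero column of $A$. Then $R$ has the pattern of $L$. Put $V=L^{-1}\bar A$, and let $r_j$ be the number of columns that start at $j$ or at a descendant of $j$. Generically $V_{j\bullet}$ has $r_j$ nonzeros, and the number of entries of the factors that change is

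$$N=\sum_{j:\ r_j\ge1}c_j .$$

We regard the entries of $L,D,\bar A,\bar D$ in the pattern, other than the unit diagonal, as independent indeterminates. The number $\mathcal C$ is the minimum length of a straight-line program, with operations $+,-,\times,/$ and real constants, that computes $R$ and $T$ from them. Algorithms 3.1 and 3.2 of [2] are methods of this kind. Every pattern occurs with independent entries in the setting of [2]: if $A$ contains the columns $e_j$ and $e_i+e_j$ for all $i\in S_j$ and all $j$, then $(L,D)$ ranges over an open set as $H$ varies.

The methods of Bennett [3] and of Gill, Golub, Murray and Saunders [9] take $O(qm^2)$ operations in the dense case; see [15] for recent work on such updates. Baryamureeba and Steihaug [1] give the sparse form of Bennett's method. Davis and Hager obtain $O(N)$ operations for $q=1$ in [7], which is optimal, and $O(\sum_jr_jc_j)$ in general [8]. For dense factors, fast multiplication by a quasiseparable matrix, as in Pernet and Storjohann [13], leads to $\tilde O(m^2q^{\omega-2})$. A complete dense factorization is known to be as hard as matrix multiplication [6, Ch. 16]. We know of no earlier result that determines the cost of a dense update for intermediate ranks, or of a sparse update for general patterns.

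### 2.2 Matrix Multiplication

We write $\langle a,b,c\rangle$ for the bilinear map that multiplies an $a\times b$ matrix by a $b\times c$ matrix. Let $\omega(x,y,z)$ be the exponent of $\langle n^x,n^y,n^z\rangle$, defined equivalently by tensor rank or by operation count, and let $\omega=\omega(1,1,1)$. This function is symmetric, nondecreasing, positively homogeneous and subadditive, and $x+y\le\omega(x,y,z)\le x+y+z$; see [12]. For $a,b,c\ge1$ define

$$\mu(a,b,c)=\exp\omega(\ln a,\ln b,\ln c),\qquad \mu(a,b)=\mu(a,b,b).$$

Multiplying one of the three arguments by $t\geq1$ multiplies $\mu$ by at most $t$, and $\mu(b,b)=b^\omega$.

For $a,b,c=O(m)$ the product $\langle a,b,c\rangle$ costs $\tilde O(\mu(a,b,c))$ operations. This is uniform in the shape, because the three exponents can be rounded up to a finite grid. A nonsingular matrix of order $b$ can be inverted in $\tilde O(b^\omega)$ operations [5].

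We use Schönhage's asymptotic sum inequality [14] in its rectangular form [12, 18]:

$$\text{the direct sum of } k \text{ copies of }\langle a,b,c\rangle\text{ has border rank at least } k\,\mu(a,b,c). \tag{4}$$

With a block diagonal right factor, $\langle a,kb,kc\rangle$ restricts to $k$ copies of $\langle a,b,c\rangle$. Applying (4) to tensor powers and taking roots gives

$$k\,\mu(a,b,c)\le\mu(a,kb,kc) \tag{5}$$

for positive integers $a,b,c,k$.

## 3 The Lower Bound

### 3.1 Windows

Ranks of submatrices of $V$ are always generic ranks. They can be read from an acyclic digraph whose vertices are the nodes $1,\dots,m$ and one *source* for each column of $\bar A$. A source has an arc to each index in the pattern of its column, and a node $j$ has an arc to each $i\in S_j\setminus\{j\}$.

**Lemma 3.1** *The rank of $V_{J\bullet}$ is the maximum number of vertex disjoint paths from the sources to $J$. It is also the minimum size of a vertex set meeting all paths from the sources to $J$.*

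**Proof:** Give the arcs the weights $\bar A_{ik}$ and $-L_{ij}$. Then $V_{ik}$ is the total weight of the paths from source $k$ to $i$. By Lindström's lemma [10], a minor of $V$ is the signed sum of the weights of the disjoint path systems joining its columns to its rows. Different systems give different monomials, so nothing cancels. The second assertion is Menger's theorem. ■

A *window of order* $\rho\ge1$ is a pair $(s,\rho)$ such that

$$c_s\ge5\rho\qquad\text{and}\qquad \operatorname{rank}V_{\{s[1],\dots,s[2\rho]\}\bullet}\ge\rho .$$

Its *span* is the segment from $s$ to $s[4\rho]$, and its *value* is $\mu(c_s,\rho)$. Let $\Psi$ be the largest total value of a family of windows with disjoint spans, and define

$$\Phi=N+\Psi. \tag{6}$$

### 3.2 The Products in an Update

Given a window $(s,\rho)$, choose $P\subseteq\{s[1],\dots,s[2\rho]\}$ with $|P|=\rho$ such that $V_{P\bullet}$ has rank $\rho$. Put

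$$P'=\{s[2\rho+1],\dots,s[3\rho]\},\quad Y=\{s[3\rho+1],\dots,s[4\rho]\},\quad Z=\{s[4\rho+1],\dots,s[c_s]\}.$$

By (3), the blocks $L_{ZP}$, $L_{YP'}$, $L_{P'P}$ and $R_{ZY}$ lie in the pattern. The next lemma finds a matrix product among them.

**Lemma 3.2** *At a generic input, the mixed second derivative of $R_{ZY}$ with respect to $L_{ZP}$ and $L_{YP'}$ is a bilinear map isomorphic to $\langle c_s-4\rho,\rho,\rho\rangle$.*

**Proof:** Let $J=\{1,\dots,t\}$ and $z>t$. Equation (2) gives

$$R_{zJ}=\bigl(L_{zJ}D_{JJ}L_{JJ}^T+\bar A_{z\bullet}\bar D\bar A_{J\bullet}^T\bigr)R_{JJ}^{-T}T_{JJ}^{-1}, \tag{7}$$

and $R_{JJ}$ and $T_{JJ}$ involve only the first $t$ rows of $L$. Take $t=s[4\rho]$. The derivative of $R_{ZY}$ with respect to $L_{ZP}$ in the direction $X$ is then $X\Gamma_{PY}$, where $\Gamma$ is the upper triangular matrix $DL^TR^{-T}T^{-1}$. The mixed derivative is therefore

$$(X,\Xi)\mapsto X\Lambda(\Xi),$$

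where the linear map $\Lambda$ on $\rho\times\rho$ matrices is the derivative of $\Gamma_{PY}$ with respect to $L_{YP'}$. Since $\det\Lambda$ is a rational function, it suffices to find one input at which $\Lambda$ is invertible.

Take $D=I$ and $\bar D=\delta I$. Then $R=L\tilde L$, where $\tilde LT\tilde L^T=I+\delta VV^T$. Hence $\Gamma=\tilde L^{-T}T^{-1}$ and

$$\Gamma_{PY}=-\delta\,V_{P\bullet}V_{Y\bullet}^T+O(\delta^2).$$

Adding $\Xi$ to $L_{YP'}$ leaves $V_{P\bullet}$ and $V_{P'\bullet}$ unchanged and adds $-(L^{-1})_{YY}\Xi V_{P'\bullet}$ to $V_{Y\bullet}$. All functions here are analytic at $\delta=0$, so

$$\Lambda(\Xi)=\delta\,V_{P\bullet}V_{P'\bullet}^T\,\Xi^T\,\bigl((L^{-1})_{YY}\bigr)^T+O(\delta^2).$$

The matrix $(L^{-1})_{YY}$ is unit triangular. Thus $\Lambda$ is invertible for small $\delta>0$ if $V_{P'\bullet}V_{P\bullet}^T$ is nonsingular.

To arrange this, start from real $L$ and $\bar A$ for which $V_{P\bullet}$ has rank $\rho$, and add $\tau I$ to $L_{P'P}$. This leaves $V_{P\bullet}$ unchanged and adds $-\tau(L^{-1})_{P'P'}V_{P\bullet}V_{P\bullet}^T$ to $V_{P'\bullet}V_{P\bullet}^T$. The coefficient of $\tau$ is nonsingular, so a large $\tau$ will do. ■

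The following lemma is a local form of Strassen's elimination of divisions [16].

**Lemma 3.3** *Let a straight-line program use $k$ multiplications and divisions. Let $x$ and $\xi$ be two groups of variables with respect to which every input has zero mixed second derivative. At a point where no divisor vanishes, the mixed second derivative of the outputs has tensor rank at most $2k$.*

**Proof:** For $g=ab$ and for $g=a/b$ we have, respectively,

$$g_{x\xi}=b\,a_{x\xi}+a\,b_{x\xi}+a_x\otimes b_\xi+b_x\otimes a_\xi,\qquad b\,g_{x\xi}=a_{x\xi}-g\,b_{x\xi}-g_x\otimes b_\xi-b_x\otimes g_\xi .$$

By induction, all mixed derivatives lie in the span of $2k$ bilinear forms of rank one. ■

Theorem 3.1 shows that the products belonging to disjoint windows must all be paid for.

**Theorem 3.1** *For every pattern, a straight-line program for (2) has at least $N$ operations and at least $\Psi/(80\ell^2)$ multiplications and divisions. Hence $\mathcal C\ge\Phi/(81\ell^2)$. The bound on multiplications and divisions remains valid if the entries of $AHA^T$ and $AKA^T$ are supplied as additional inputs.*

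**Proof:** The map $(L,D)\mapsto(R,T)$ is inverted by changing the sign of $\bar D$, so the outputs are distinct and nonconstant. Let $r_j\ge1$. Since $T$ is the diagonal factor of $D+V\bar DV^T$, the difference $T_{jj}-D_{jj}$ is nonzero and does not involve $D_{jj}$. By (7), $\partial R_{zj}/\partial L_{zj}=D_{jj}/T_{jj}$, which is neither $0$ nor $1$. So none of the $N$ changed entries is an input, and each requires an operation.

Now take windows with disjoint spans and total value $\Psi$, numbered in increasing order of their tops. Let $x_i$, $\xi_i$ and $o_i$ be the blocks $L_{ZP}$, $L_{YP'}$ and $R_{ZY}$ of window $i$. No column of $L$ contains both an $x$-variable and a $\xi$-variable. Each entry of $AHA^T$ or $AKA^T$ is a sum of terms involving at most one column of $L$, so its mixed derivative is zero. If the program has $k$ multiplications and divisions, Lemma 3.3 shows that the mixed derivative $\mathcal T$ of $(o_1,o_2,\dots)$ at a generic point has rank at most $2k$.

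Column $j$ of $R$ depends only on those columns of $L$ that are indexed by $j$ and its descendants. If a node of span $i$ is a descendant of a node of a different span $h$, then so is the top of span $i$, and thus $i<h$. The block $(x_i,\xi_{i'},o_h)$ of $\mathcal T$ therefore vanishes unless $i\le h$ and $i'\le h$.

We remove the off-diagonal blocks by a monomial degeneration, as in [17]. Scale $x_i$ and $\xi_i$ by $\eta^{-i}$, and $o_i$ by $\eta^{2i}$. This preserves the rank and multiplies the block above by $\eta^{2h-i-i'}$. As $\eta\to0$, only the blocks with $i=i'=h$ remain. By Lemma 3.2, the direct sum of the maps $\langle c_s-4\rho,\rho,\rho\rangle$ over all the windows has border rank at most $2k$.

We have $c_s-4\rho\ge c_s/5$. Round $c_s-4\rho$ and $\rho$ down to powers of two, which reduces $\mu$ by a further factor of at most $8$. At most $\ell^2$ shapes result, so for one shape the values of $\mu$ add up to at least $\Psi/(40\ell^2)$. Applying (4) to the summands of that shape gives $2k\ge\Psi/(40\ell^2)$. ■

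## 4 Attaining the Bound

We construct a program whose matrix products can be charged to windows.

### 4.1 Finding Windows

The first lemma produces a window from independent rows of $V$ located anywhere in a set $S_u$.

**Lemma 4.1** *Let $J\subseteq S_u$ and $\operatorname{rank}V_{J\bullet}\ge6\rho$, where $\rho\ge1$. Then the segment from $\min J$ to $\max J$ contains the span of a window of order $\rho$.*

**Proof:** Choose $p_1<\dots<p_{6\rho}$ in $J$ indexing independent rows of $V$, and let $E$ be the segment from $p_1$ to $p_\rho$. By (3), $S_j$ contains $p_\rho,\dots,p_{6\rho}$ for every $j\in E$. Hence $c_j\ge5\rho$ and $j[4\rho]\le\max J$. Choose $s\in E$ to maximize $s[2\rho]$, and put $J'=\{s[1],\dots,s[2\rho]\}$. It remains to show that $V_{J'\bullet}$ has rank at least $\rho$.

Let $\Omega$ be any set of fewer than $\rho$ vertices. By Lemma 3.1, some $p_i$ with $i\le\rho$ is reached from a source by a path avoiding $\Omega$. If $p_i\ge s$, then $p_i\in S_s$ and $p_i\le p_\rho[2\rho]\le s[2\rho]$, so $p_i\in J'$.

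If $p_i<s$, we extend the path. A node $j\in E$ with $j<s$ has arcs to the $2\rho-1\ge\rho$ nodes $j[2],\dots,j[2\rho]$. All of these are at most $s[2\rho]$, and one lies outside $\Omega$. Continue in this way until a node not smaller than $s$ is reached. By (3) it belongs to $S_s$, and hence to $J'$.

In both cases a path to $J'$ avoids $\Omega$, and Lemma 3.1 ends the proof. ■

A long column contains many windows, which gives the following estimate.

**Lemma 4.2** *Let $J$ consist of all but the last $a$ elements of $S_u$. If $\operatorname{rank}V_{J\bullet}\ge\rho\ge1$ and $a\ge2\rho$, then $\mu(a,\rho)=O(\rho\,\Phi/a)$.*

**Proof:** The columns indexed by the last $a$ elements all change, so $N\ge a^2/2$. This settles the case $\rho<6$, since $\mu(a,\rho)\le a\rho^2$.

Let $\rho\ge6$. The first half of the last $a$ elements contains at least $a/(4\rho)$ disjoint runs of $\rho$ consecutive elements. There is an arc from every element of $J$ to every element of a run, so fewer than $\rho$ vertices cannot separate a run from the sources. Thus $V$ has rank $\rho$ on each run. Lemma 4.1 gives one window $(s,\lfloor\rho/6\rfloor)$ per run. Their spans are disjoint, and $c_s\ge a/2$ by (3). Hence

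$$\Psi\ge \frac{a}{4\rho}\,\mu(a/2,\lfloor\rho/6\rfloor),$$

and the last factor is at least $\mu(a,\rho)/288$. ■

### 4.2 Operations on the Correction

Fix a real input with $D$ and $\bar D$ positive definite, whose entries are algebraically independent over the field generated by the constants of the matrix multiplication routines. All choices of submatrices and segments below are made for this input and then frozen. The result is a straight-line program. If it is correct for this input, it computes the correct rational functions.

A *term at* $s$ of *width* $w$ is a matrix $\Delta=WCW^T$, stored as the pair $(W,C)$. Here $C$ is positive definite of order $w$, and $W$ vanishes outside the rows $S_s$. Initially each column of $\bar A$ gives a term of width one at its starting node. We overwrite $L$ and $D$ using three operations, each of which preserves the sum of $LDL^T$ and all terms. When no terms remain, (2) has been computed.

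*Merge.* Two terms at the same node are added by concatenating their matrices $W$ and forming a block diagonal $C$. This needs no arithmetic.

*Advance.* For a term at $j$, put $v=W_{j\bullet}$ and $p=Cv^T$, and compute

$$D'_{jj}=D_{jj}+vp,\quad W'=W-L_jv,\quad L_j'=L_j+W'p/D'_{jj},\quad C'=C-pp^T/D'_{jj}.$$

This is one step of Bennett's method. Expanding both sides shows that

$$D_{jj}L_jL_j^T+WCW^T=D'_{jj}L'_jL_j'^T+W'C'W'^T.$$

Also $C'^{-1}=C^{-1}+v^Tv/D_{jj}$ and $W'_{j\bullet}=0$. So $(W',C')$ is a term at the parent of $j$, or vanishes if $j$ is a root. The cost is $O(c_jw+w^2)$, and nothing need be done if $v=0$.

*Split.* Let $E$ be a segment with bottom $s$, let $\Delta$ be a term at $s$, and put $\rho=\operatorname{rank}W_{E\bullet}$. Let $B$ consist of $\rho$ independent rows of $W_{E\bullet}$, and let the columns of $Q$ be a basis of the kernel of $B$. The ranges of $C^{1/2}B^T$ and $C^{-1/2}Q$ are orthogonal complements, so

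$$C=CB^T(BCB^T)^{-1}BC+Q(Q^TC^{-1}Q)^{-1}Q^T.$$

Thus $\Delta=\Delta_1+\Delta_2$, where the two terms are stored as

$$\bigl(WCB^T,\ (BCB^T)^{-1}\bigr)\qquad\text{and}\qquad\bigl(WQ,\ (Q^TC^{-1}Q)^{-1}\bigr).$$

The term $\Delta_1$ has width $\rho$. The term $\Delta_2$ vanishes on the rows $E$, so it advances through $E$ at no cost. A split requires a bounded number of products and inversions of order at most $w$, and the product of $W$ with a $w\times w$ matrix. Its cost is

$$\tilde O\bigl(\mu(c_s,w)+w^\omega\bigr). \tag{8}$$

Although the factor changes during the computation, the ranks of all terms are controlled by the original $V$.

**Lemma 4.3** *Let $WCW^T$ be a term at $s$ obtained by any sequence of the three operations, and let $J=\{s[1],\dots,s[k]\}$. Then $\operatorname{rank}W_{J\bullet}\le\operatorname{rank}V_{J\bullet}$.*

**Proof:** Add the current matrices $D_{jj}L_jL_j^T$ over the proper descendants $j$ of $s$, together with all terms at $s$ and at its descendants. All summands are positive semidefinite. The sum changes only when a term advances through $s$, and then it decreases. Therefore the range of $W$ lies in the span of $\bar A$ and the original columns $L_j$ of the proper descendants.

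Multiplying by the original $L^{-1}$, we get $(L^{-1}W)_{J\bullet}=V_{J\bullet}\Theta$ for some matrix $\Theta$. Since $W$ vanishes outside $S_s$ and $J$ is an initial part of $S_s$, the left side equals $(L^{-1})_{JJ}W_{J\bullet}$. Finally, $(L^{-1})_{JJ}$ is nonsingular. ■

This yields a second estimate for a split, which does not depend on the node.

**Lemma 4.4** *A term of width $w\le q$ can be split in $\tilde O\bigl((w/q)(\Phi+q^\omega)\bigr)$ operations.*

**Proof:** Since $w^\omega\le wq^{\omega-1}$, only the product $W\Theta$ with a $w\times w$ matrix $\Theta$ needs attention. The last $2q$ rows of $S_s$, or all rows if there are fewer, cost $\tilde O(\mu(2q,w))$, and

$$\mu(2q,w)\le2qw^{\omega-1}\le2wq^{\omega-1}.$$

Divide the other rows, from the end, into blocks of sizes $a=2q,4q,8q,\dots$, of which the final one may be incomplete. The block for $a$ is followed in $S_s$ by exactly $a$ rows. Let $\hat W$ be this block of $W$ and $\rho$ its rank. We may assume $\rho\ge1$. Lemmas 4.3 and 4.2 give $\mu(a,\rho)=O(\rho\Phi/a)$.

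Write $\hat W=\hat W_0\Theta_0$, where $\hat W_0$ consists of $\rho$ independent columns of $\hat W$. The matrix $\Theta_0$ is found from $\rho$ independent rows in $\tilde O(w^\omega)$ operations. Forming $\hat W_0(\Theta_0\Theta)$ then costs

$$\tilde O\bigl(w^\omega+(w/\rho)\mu(a,\rho)\bigr)=\tilde O(w^\omega+w\Phi/q).$$

There are at most $\ell$ blocks. ■

### 4.3 The Algorithm

The following procedure moves a term through a segment and returns a term of the same width.

**Algorithm 4.1** *Pass$(\Delta,E)$, for a term $\Delta$ at the bottom of the segment $E$*

1. Split $\Delta=\Delta_1+\Delta_2$ with respect to $E$. Let $\Delta_1=WCW^T$ have width $\rho$.
2. **If** $\rho<24$, advance $\Delta_1$ through $E$ node by node.
3. **Otherwise** let $U=L_{EE}^{-1}W_{E\bullet}$, with the current $L$, and do the following.
   - Starting at the bottom, divide $E$ into consecutive *pieces* on each of which $U$ has rank $\lfloor\rho/4\rfloor$, and a possibly empty remainder of smaller rank.
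   - In each piece choose a *cut node* $t$ with the smallest count $c_t$.
   - Cut $E$ immediately below each cut node. Call Pass to move $\Delta_1$ through the resulting nonempty segments in turn.
4. Advance $\Delta_2$ through $E$ and merge it with the result.

The matrix $U$ serves only to select the frozen cuts and is not computed by the program. The next lemma supplies the windows that pay for the recursion.

**Lemma 4.5** *In Step 3, each piece contains the span of a window of order $\lfloor\rho/24\rfloor$, and the value of $\rho$ in each recursive call is at most $\rho/2$.*

**Proof:** Moving a term through a segment performs a partial triangular factorization, which is unique. As a matrix, the term arriving at a node $j\in E$ is therefore the one obtained by advancing $\Delta_1$ node by node. Advancing in that way replaces $W$ by

$$W^{(j)}=W-\sum_{i\in E,\ i<j}L_iU_{i\bullet}.$$

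For a segment $E'\subseteq E$ with bottom $j$ we have $W^{(j)}_{E'\bullet}=L_{E'E'}U_{E'\bullet}$, and so

$$\operatorname{rank}W^{(j)}_{E'\bullet}=\operatorname{rank}U_{E'\bullet}. \tag{9}$$

The segment of a recursive call lies in two consecutive pieces, or in the last piece and the remainder. By (9), its rank is at most $\rho/2$.

Now let $E'$ be a piece, and put $J=S_j\cap E'$. This is an initial part of $S_j$, and it contains all nonzero rows of $W^{(j)}_{E'\bullet}$. By (9) and Lemma 4.3, $\operatorname{rank}V_{J\bullet}\ge\lfloor\rho/4\rfloor$. Lemma 4.1 gives the window. ■

It remains to combine columns that start at different nodes. For this we use binary merging, in the manner of Bentley and Saxe [4].

**Theorem 4.1** *For every pattern with $q\le m$, $\ \mathcal C=\tilde O(\Phi+q^\omega)$.*

**Proof:** We first form groups of columns of $\bar A$, visiting the nodes in increasing order. At node $j$, collect the groups that passed through the children of $j$, and one new singleton for each column starting at $j$. While two of these groups have equal size, replace them by their union. The groups that remain *pass through* $j$.

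There are at most $\ell$ group sizes. Each group passes through a possibly empty segment, beginning at the node where it was formed. Groups of equal size have disjoint segments and disjoint sets of columns.

Process the groups in increasing order of size. For each group, merge the terms of its two halves, or take the initial term if it is a singleton. Then call Pass for its segment if that is nonempty. At the end every term has passed through a root, so $R$ and $T$ have been computed.

We bound the work for one group size. The segments handled in Step 2 are disjoint, so that step costs $O(N)$ in total. All other arithmetic is in the splits. There are three kinds of calls.

(i) *Outermost calls.* Their widths add up to at most $q$. By Lemma 4.4 their splits cost $\tilde O(\Phi+q^\omega)$ in total.

(ii) *Calls starting at a cut node $t$ of the caller.* Let $\rho$ be the width of the term passed, and let $(s,\rho')$ be the window in the piece of $t$. Then $\rho'=\lfloor\rho/24\rfloor\ge\rho/48$. We have $c_s\ge5\rho'$, and $c_s\ge c_t$ by the choice of $t$. By (8), the split costs $\tilde O(\mu(c_s,\rho'))$. The pieces at one depth of the recursion are disjoint, so these splits cost $\tilde O(\Psi)$ per depth. By Lemma 4.5 there are at most $\ell$ depths.

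(iii) *All other calls.* Such a call is the first one made by its caller. It starts at the same node as the caller and has no greater width. Its split thus obeys the bound used for the nearest enclosing call of kind (i) or (ii). Each such bound is reused at most $\ell$ times.

Summing over the group sizes completes the proof. ■

Theorems 3.1 and 4.1 together give (1).

## 5 Band and Dense Factors

### 5.1 Evaluating the Bound

For band matrices the two bounds agree without an additive term.

**Corollary 5.1** *Let $q\le b\le m$. If $c_j\le b$ for all $j$, then $\mathcal C=\tilde O\bigl((m/q)\mu(b,q)\bigr)$. If $S_j=\{j,\dots,\min(j+b-1,m)\}$ and every column of $\bar A$ has pattern $S_1$, then also $(m/q)\mu(b,q)=O(\ell^2\mathcal C)$.*

**Proof:** A window has order $\rho\le q$, and its span has at least $4\rho$ nodes. By (5), its value is at most $(2\rho/q)\mu(b,q)$. Hence $\Psi\le(m/q)\mu(b,q)$. The same bound holds for $N\le m\mu(b,1)$ and for $q^\omega$. Theorem 4.1 gives the first assertion.

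For the band pattern $N\ge mb/2$, which suffices if $q<10$. Otherwise put $\rho=\lfloor q/10\rfloor$. The paths from source $k$ through $k,k+\rho,k+2\rho,\dots$, for $k=1,\dots,\rho$, show that any $\rho$ consecutive rows of $V$ are independent. For $s\le m/2+1$ we have $c_s\ge b/2\ge5\rho$. Taking those $s$ with $s\equiv1\pmod{4\rho}$ gives at least $m/(8\rho)$ windows with disjoint spans. Theorem 3.1 applies. ■

The cost is not caused by the density of $\bar A$. Suppose that any column $u$ of $L$ has $b\ge3q$ entries, and let $\bar A$ consist of multiples of the slack columns $e_{u[1]},\dots,e_{u[q]}$. Lemma 4.2 with $a=b-q$ gives $(b/q)\mu(b,q)=O(\Phi)$.

The positions of the nonzeros matter as well as their number. Let $L$ be bidiagonal apart from $b$ dense last rows, with $q\le b$ and $m\ge bq$, and let every column of $\bar A$ have pattern $S_1$. The numbers $c_j$ and $r_j$ are essentially those of the band pattern. However, the span of a window of order $\rho$ now contains at least $2\rho$ of the last $b$ nodes, so $\Psi=O(b^2q)=O(mb)$. Thus $\mathcal C=\tilde O(mb)$ whatever the value of $\omega$, while $\sum_jr_jc_j$ is of order $qmb$.

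### 5.2 Comparison with the Sherman–Morrison–Woodbury Formula

Let $L$ and $\bar A$ be dense and $q=\lceil m^\beta\rceil$, where $0<\beta<1$. By Corollary 5.1, the update has cost $\mathcal C=m^{\upsilon(\beta)+o(1)}$, where

$$\upsilon(\beta)=1-\beta+\omega(1,\beta,\beta). \tag{10}$$

The other approach of [2] computes $V$, the matrix $F=\bar D^{-1}+V^TV$, and the factors of $F$. Pad $m$ to a power of two and solve $LV=\bar A$ by recursive halving. By (5), each level of the recursion costs $\tilde O(\mu(m,m,q))$, and so does the work on $F$. This approach therefore takes at most $m^{\omega(1,1,\beta)+o(1)}$ operations.

**Corollary 5.2** *For every $0<\beta<1$, either $\upsilon(\beta)>\omega(1,1,\beta)$ or both numbers equal $2$. If $\omega>2$, the first alternative holds on the nonempty interval $(3-\omega)/(2\omega-3)<\beta<1$.*

**Proof:** Both numbers are at least $2$. By [18], $\omega(1,1,\alpha)=2$ for $\alpha=0.32$, which settles the first assertion for $\beta\le\alpha$. For $\beta>\alpha$ put

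$$x=\frac{\beta-\alpha}{2\beta-\alpha-\alpha\beta},\qquad y=\frac{\beta(1-\beta)}{2\beta-\alpha-\alpha\beta}.$$

Then $0<2x<1$, $y>0$, and

$$(1,1,\beta)=x(1,\beta,\beta)+x(\beta,1,\beta)+y(1,1,\alpha).$$

Subadditivity, symmetry and $x(1+\beta)+y=1$ give

$$\omega(1,1,\beta)-2\le2x\,(\upsilon(\beta)-2).$$

Hence $\upsilon(\beta)>2$ implies $\upsilon(\beta)>\omega(1,1,\beta)$.

Adding the three cyclic permutations of $(1,\beta,\beta)$ gives $3\omega(1,\beta,\beta)\ge(1+2\beta)\omega$. Therefore $\upsilon(\beta)>2$ when $\beta(2\omega-3)>3-\omega$. ■

It follows that dense factors can be updated within the exponent $\omega(1,1,\beta)$ for all $\beta$ if and only if $\omega=2$. For $\beta\le0.32$ the Sherman–Morrison–Woodbury formula is set up in $m^{2+o(1)}$ operations. By (10), the factors can be updated at that cost if and only if $\omega(k,1,1)=k+1$ for $k=1/\beta$. We know of no finite $k\ge1$ for which this equality has been proved.

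## 6 Final Remarks

Within the tolerances of (1), the cost of a sparse update comes from writing the changed entries and from one rectangular product for each window in a disjoint family. We do not know whether the term $q^\omega$ can be removed from Theorem 4.1.

The lower bound concerns exact methods that accept generic factors with the given pattern. It does not cover approximate factors, or a method designed for one matrix $A$ that exploits algebraic relations among the fill entries of $L$.

The upper bound counts arithmetic only. It does not include the symbolic work of choosing the cuts and submatrices, and we make no claim about numerical stability. The comparison in Section 5.2 is asymptotic and does not predict the break-even points for the small ranks used in [2]. A stable version of Algorithm 4.1, with cuts found cheaply from the elimination forest, would be the next step toward an implementation.
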